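\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathsf W_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of the End-to-End Error Bound\\
for Particle-Based Batch Bayesian Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch of experiments can be designed by minimising a free energy over design
laws. \citet{sharrock2026} does so with a doubly stochastic particle algorithm,
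and proves an end-to-end Wasserstein error bound by combining separate analyses
of the particle approximation, the time discretisation, and the gradient noise.
In this paper, we prove the same bound with one recursion. We couple the
algorithm directly to its mean-field limit and expand the squared error over a
single step. No intermediate particle system, convergence theorem for the Euler
scheme, or separate moment analysis of the iterates is needed. A short entropy
argument then identifies the long-time limit with the optimal design law. The
proof needs a weaker contractivity condition than the original, and extends in a
few lines to infinite time horizons and to biased gradient estimators.
\end{abstract}

\section{Introduction}
In batch Bayesian optimal experimental design (BOED), one selects $m$
experiments at once in order to maximise a utility $G$, typically the expected
information gain \citep{lindley1956}. \citet{sharrock2026} relaxes this problem
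by drawing the experiments independently from a design law, and minimising an
entropy-regularised objective over that law. The Wasserstein gradient flow
$(\mu_t)_{t\ge0}$ of the objective is simulated with $N$ particles and step size
$h$. At each step, a particle estimates its drift from $K$ noisy utility
gradients and $K_{\mathrm{rep}}$ samples of a repulsive force.

The main guarantee for this method is the theorem of that paper entitled
\emph{End-to-end bound at time horizon $T$}. Write $\widehat\mu_n$ for the
empirical law after $n$ steps and $t_n=nh$. For $n=\lfloor T/h\rfloor$, the
theorem asserts that
\begin{equation}\label{eq:old1}
\E\,\W^2(\widehat\mu_n,\mu_{t_n})
\le C_T\Big(\beta_{d,q}(N)+h+\frac hK+\frac h{K_{\mathrm{rep}}}\Big),
\end{equation}
where $\beta_{d,q}(N)$ is the convergence rate of an i.i.d.\ empirical measure.
When a certain constant $\delta$ is positive, it also bounds the distance to the
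optimal design law $\mu^\star$:
\begin{equation}\label{eq:old2}
\E\,\W^2(\widehat\mu_n,\mu^\star)
\le C_T\Big(\beta_{d,q}(N)+h+\frac hK+\frac h{K_{\mathrm{rep}}}\Big)
+2e^{-2\delta t_n}\,\W^2(\mu_0,\mu^\star).
\end{equation}

The original proof passes from the algorithm to an exact-gradient Euler scheme,
then to a continuous-time particle system, and finally to the mean-field limit.
Our starting point is that $h/K+h/K_{\mathrm{rep}}\le2h$, so that
\eqref{eq:old1} is equivalent to a bound of order $\beta_{d,q}(N)+h$. At this
accuracy, the whole second-order term in a one-step expansion can be bounded
crudely, and both intermediate systems can be dropped.

\paragraph{Contributions} We establish the following.
\begin{itemize}
\item We give a short proof of \eqref{eq:old1} and \eqref{eq:old2} under the
original hypotheses, including the existence, uniqueness, and stationarity of
$\mu^\star$ (Theorem~\ref{thm:main}). The proof replaces $\delta$ by a constant
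$\alpha\ge\delta$, both in the hypothesis and in the rate.
\item When $\alpha>0$, the same recursion gives bounds which are uniform in time
for small $h$ (Corollary~\ref{cor:uniform}). The corresponding theorem of
\citet{sharrock2026} takes two uniform discretisation estimates as hypotheses.
\item An oracle bias of size at most $\varepsilon$ adds a term of order
$\varepsilon^2$ to these bounds (Corollary~\ref{cor:bias}).
\end{itemize}

\subsection{Related Work}
We know of no proof of \eqref{eq:old1}--\eqref{eq:old2} other than the original.
The devices that we use all have precedents; our contribution is the short route
through them.

\paragraph{Couplings for McKean--Vlasov dynamics}
Synchronous coupling with independent non-linear copies is classical
\citep{sznitman1991}. Symmetrising a pairwise interaction to obtain contraction
is a standard step for granular media equations
\citep{malrieu2003,cattiaux2008}, and Lemma~\ref{lem:drift} applies it to an
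$m$-body interaction. The resulting inequality is a form of displacement
convexity \citep{mccann1997}. Indeed, \citet{sharrock2026} obtains $\alpha$ as a
geodesic convexity constant and anticipates it as the contraction rate of the
diffusion, but proves the error bounds with $\delta$. Continuous-time coupling
results for many-body energies are given by \citet{assadeck2025}.

\paragraph{Stochastic gradients and random batches}
Expanding the squared error of a noisy update goes back to \citet{robbins1951};
\citet{dalalyan2019} use one-step recursions for Langevin algorithms with noisy
and biased gradients. For pairwise random batch methods \citep{jin2020},
\citet{ye2022} bound the fully discrete error through a chain of comparisons.
\citet{suzuki2023} handle all three sources of error together under a
logarithmic Sobolev inequality. Closest to our argument is the work of
\citet{nguyen2026}, who analyse the variational inference algorithm of
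\citet{du2024} by a single recursion against a stationary array of particles.
Our comparison process follows the evolving law $\mu_t$, as \eqref{eq:old1}
requires.

\paragraph{Gibbs fixed points}
The Gibbs measure of a linearised energy is the proximal Gibbs distribution of
\citet{nitanda2022}; see also \citet{chizat2022}. Moving towards it along a
mixture is the basic step of entropic fictitious play \citep{chen2023}. We use
one such step to characterise the minimiser.

\subsection{Paper Organisation}
Section~\ref{sec:setup} defines the objective and the algorithm.
Section~\ref{sec:method} explains the argument and compares it with the original,
and Section~\ref{sec:conclusions} discusses its scope. Precise statements and
complete proofs are in Appendix~\ref{sec:theory}.

\section{Background and Problem Setup}\label{sec:setup}

\paragraph{Model and Notation}
Let $\mathcal P_2$ be the set of probability measures on $\R^d$ with finite
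second moment, $\W$ the quadratic Wasserstein distance, and
$M_q(\mu)=\int|x|^q\mu(\dd x)$. As in the original theorem, we fix a batch size
$m\ge2$, a temperature $\lambda>0$, and a repulsion strength $\eta\ge0$. The
model consists of a symmetric utility $G:(\R^d)^m\to\R$, an even potential
$r:\R^d\to\R$, and a reference law $\rho\propto e^{-V}$.

\paragraph{The Free Energy}
An optimal design law is a minimiser over $\mathcal P_2$ of
\begin{equation}\label{eq:F}
\mathcal F(\mu)=\int H\,\dd\mu^{\otimes m}+\lambda\KL(\mu\|\rho),
\qquad H(x_{1:m})=-G(x_{1:m})+\frac\eta2\,r(x_1-x_2).
\end{equation}

\paragraph{The Mean-Field Dynamics}
The flow $(\mu_t)$ is given by the McKean--Vlasov SDE
\begin{equation}\label{eq:mv}
\dd Y_t=b(Y_t,\mu_t)\,\dd t+\sqrt{2\lambda}\,\dd w_t,
\qquad \mu_t=\mathrm{Law}(Y_t),
\end{equation}
where $w$ is a standard Brownian motion and
\begin{equation}\label{eq:b}
b(x_1,\mu)=\int\big[m\nabla_1G(x_{1:m})-\eta\nabla r(x_1-x_2)
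-\lambda\nabla V(x_1)\big]\,\mu^{\otimes(m-1)}(\dd x_{2:m}).
\end{equation}

\paragraph{The Doubly Stochastic Algorithm}
Let $\widehat{\nabla_1G}(\,\cdot\,;U)$ be a gradient oracle with random seed $U$.
From i.i.d.\ initial values $X_0^1,\dots,X_0^N\sim\mu_0$, the particles evolve by
\begin{align}
X_{n+1}^i&=X_n^i+h\,g_n^i+\sqrt{2\lambda h}\,Z_{n+1}^i,\label{eq:alg}\\
g_n^i&=\frac mK\sum_{k=1}^K
\widehat{\nabla_1G}\big(X_n^i,X_n^{I_{2,k}},\dots,X_n^{I_{m,k}};U_k\big)
-\frac{\eta}{K_{\mathrm{rep}}}\sum_{\ell=1}^{K_{\mathrm{rep}}}
\nabla r\big(X_n^i-X_n^{J_\ell}\big)-\lambda\nabla V(X_n^i).\label{eq:g}
\end{align}
The $Z_{n+1}^i$ are standard Gaussians, and the indices $I_{j,k},J_\ell$ are
uniform on $\{1,\dots,N\}$. All Gaussians, indices, and seeds are drawn
independently and afresh for each $(n,i)$. The output is
$\widehat\mu_n=\frac1N\sum_i\delta_{X_n^i}$.

\section{Methodology}\label{sec:method}

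\subsection{A Direct Comparison with the Mean-Field Limit}
We run $N$ independent copies of \eqref{eq:mv} with the same initial values and
Gaussian increments as the algorithm. Let $u_n$ be the mean squared distance
between a particle and its copy at time $t_n$. The Gaussian noise cancels from
this distance, and the sampling noise drops out of its first-order change because
$g_n$ is unbiased. What remains is
\[
u_{n+1}\le(1-ah+Ah^2)\,u_n+Ah\,\big(\beta_{d,q}(N)+h\big),\qquad u_0=0
\]
(see Proposition~\ref{prop:step}, Appendix~\ref{sec:step}). The size of the
iterates is controlled by $u_n$ and the moments of $\mu_t$, so the stability of
the scheme is contained in the term $Ah^2u_n$. Iterating gives \eqref{eq:old1},
whatever the sign of $a$.

\subsection{Contraction and the Optimal Design Law}
The constant $a$ comes from a monotonicity inequality for $b$ which holds on any
probability space (see Lemma~\ref{lem:drift}, Appendix~\ref{sec:drift}). On the
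uniform space $\{1,\dots,N\}$, it controls the particles. On the space carrying
\eqref{eq:mv}, it shows that the flow contracts. A minimiser of $\mathcal F$ must
equal its own Gibbs measure, since otherwise mixing the two would lower
$\mathcal F$. It is therefore stationary, and contraction gives both its
uniqueness and \eqref{eq:old2} (see Proposition~\ref{prop:eq},
Appendix~\ref{sec:eq}).

\subsection{Summary}
Table~\ref{tab:summary} records what replaces each part of the original proof. No
result of \citet{sharrock2026} is used.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{8.8cm}p{6cm}}
\hline
\textbf{Original proof} & \textbf{Present proof}\\
\hline
Three comparison theorems and two intermediate systems & One coupling and one recursion\\
Strong convergence theorem for Euler--Maruyama & Not needed\\
Variance lemma and moment-stability lemma for the scheme & Linear growth of $g_n$ in mean square\\
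Entropy--moment and uniform integrability lemmas & A change of reference measure\\
Positivity of minimisers and Euler--Lagrange equation & Convexity of $\KL$ along one segment\\
Geodesic convexity of $\mathcal F$, for uniqueness & Contraction, which both proofs need\\
\hline
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.}}\label{tab:summary}
\end{table}

\section{Conclusions}\label{sec:conclusions}
The end-to-end bound follows from a one-step estimate and a short analysis of the
minimiser. Since we bypass the intermediate systems, we do not recover the
separate estimates between them, and we have not tried to optimise the constants.
As in the original analysis, the long-time results require the regularisation to
dominate the curvature of the utility. They say nothing about the low-temperature
regime.

\begin{thebibliography}{99}\small
\bibitem[Assadeck(2025)]{assadeck2025}
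M.~A. Ag Aboubacrine Assadeck. Exponential ergodicity of mean-field Langevin
dynamics by synchronous coupling. arXiv:2509.03124, 2025.
\bibitem[Carmona and Delarue(2018)]{carmona2018}
R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with
Applications I}. Springer, 2018.
\bibitem[Cattiaux et~al.(2008)]{cattiaux2008}
P.~Cattiaux, A.~Guillin, and F.~Malrieu. Probabilistic approach for granular
media equations in the non-uniformly convex case. \emph{Probab. Theory Related
Fields}, 140:19--40, 2008.
\bibitem[Chen et~al.(2023)]{chen2023}
F.~Chen, Z.~Ren, and S.~Wang. Entropic fictitious play for mean field
optimization problem. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Chizat(2022)]{chizat2022}
L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing.
arXiv:2202.01009, 2022.
\bibitem[Dalalyan and Karagulyan(2019)]{dalalyan2019}
A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte
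Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.},
129:5278--5311, 2019.
\bibitem[Du et~al.(2024)]{du2024}
Q.~Du, K.~Wang, E.~Zhang, and C.~Zhong. A particle algorithm for mean-field
variational inference. Preprint, 2024.
\bibitem[Fournier and Guillin(2015)]{fournier2015}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of
the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.
\bibitem[Jin et~al.(2020)]{jin2020}
S.~Jin, L.~Li, and J.-G. Liu. Random batch methods (RBM) for interacting particle
systems. \emph{J. Comput. Phys.}, 400:108877, 2020.
\bibitem[Lindley(1956)]{lindley1956}
D.~V. Lindley. On a measure of the information provided by an experiment.
\emph{Ann. Math. Statist.}, 27:986--1005, 1956.
\bibitem[Malrieu(2003)]{malrieu2003}
F.~Malrieu. Convergence to equilibrium for granular media equations and their
Euler schemes. \emph{Ann. Appl. Probab.}, 13:540--560, 2003.
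\bibitem[McCann(1997)]{mccann1997}
R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.},
128:153--179, 1997.
\bibitem[Nguyen and Vu(2026)]{nguyen2026}
V.~Nguyen and T.~Vu. Stability of finite-batch particle mean-field variational
inference beyond strong convexity. arXiv:2608.11486, 2026.
\bibitem[Nitanda et~al.(2022)]{nitanda2022}
A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin
dynamics. arXiv:2201.10469, 2022.
\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math.
Statist.}, 22:400--407, 1951.
\bibitem[Roberts and Tweedie(1996)]{roberts1996}
G.~O. Roberts and R.~L. Tweedie. Exponential convergence of Langevin
distributions and their discrete approximations. \emph{Bernoulli}, 2:341--363,
1996.
\bibitem[Sharrock(2026)]{sharrock2026}
L.~Sharrock. Wasserstein gradient flows for batch Bayesian optimal experimental
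design. arXiv:2603.12102, 2026.
\bibitem[Suzuki et~al.(2023)]{suzuki2023}
T.~Suzuki, D.~Wu, and A.~Nitanda. Convergence of mean-field Langevin dynamics:
time and space discretization, stochastic gradient, and variance reduction.
arXiv:2306.07221, 2023.
\bibitem[Sznitman(1991)]{sznitman1991}
A.-S. Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes in
Mathematics} 1464, pages 165--251. Springer, 1991.
\bibitem[Ye and Zhou(2022)]{ye2022}
X.~Ye and Z.~Zhou. Error analysis of time-discrete random batch method for
interacting particle systems and associated mean-field limits.
arXiv:2206.02166, 2022.
\end{thebibliography}

\appendix
\section{Theory: Assumptions, Results, and Proofs}\label{sec:theory}

\subsection{Notation and Classical Facts}
For $x\in(\R^d)^N$, put $\mu[x]=\frac1N\sum_i\delta_{x^i}$ and
$B(x)=(b(x^i,\mu[x]))_{i\le N}$. For random elements of $(\R^d)^N$, put
\[
\langle X,Y\rangle=\E\,\frac1N\sum_{i=1}^NX^i\cdot Y^i,
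\qquad \|X\|^2=\langle X,X\rangle .
\]
Matching equal indices shows that $\E\,\W^2(\mu[X],\mu[Y])\le\|X-Y\|^2$. We quote
three classical facts. The first defines $\mu_t$ and the second defines
$\beta_{d,q}$, so both are implicit in the statement of \eqref{eq:old1}.

\begin{itemize}
\item[(F1)] If $b$ is Lipschitz on $\R^d\times(\mathcal P_2,\W)$, then
\eqref{eq:mv} has a unique strong solution for each square-integrable $Y_0$
independent of $w$. Its law is determined by $\mu_0$, and
$\E\sup_{t\le T}|Y_t|^2<\infty$ for finite $T$
\citep[Theorem~4.21]{carmona2018}.
\item[(F2)] If $Y^1,\dots,Y^N$ are i.i.d.\ with law $\nu$ and $q>2$, then
$\E\,\W^2(\mu[Y],\nu)\le c_{d,q}M_q(\nu)^{2/q}\beta_{d,q}(N)$
\citep[Theorem~1]{fournier2015}. Away from a critical value of $q$, the rate is
$N^{-(q-2)/q}$ plus $N^{-1/2}$, $N^{-1/2}\log(1+N)$, or $N^{-2/d}$, for $d<4$,
$d=4$, or $d>4$ respectively. We use only the inequality, and write
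$\beta=\beta_{d,q}(N)$.
\item[(F3)] If $\psi\in C^2(\R^d)$ has bounded Hessian and $e^{-\psi/\lambda}$ is
integrable, then the law proportional to $e^{-\psi/\lambda}$ is invariant for
$\dd Y_t=-\nabla\psi(Y_t)\,\dd t+\sqrt{2\lambda}\,\dd w_t$
\citep[Theorem~2.1]{roberts1996}.
\end{itemize}

\subsection{Assumptions}
The next two assumptions are in force throughout.

\begin{assumption}[The model]\label{ass:model}
The functions $V$, $G$, and $r$ are $C^2$, and satisfy the following.
\begin{itemize}
\item[(i)] $\kappa I\preceq\nabla^2V\preceq K_VI$, with $\kappa>0$.
\item[(ii)] $G$ is permutation-invariant, $\|\nabla^2G\|_{\mathrm{op}}\le L_G$,
and $|G(x_{1:m})|\le C_G(1+\sum_j|x_j|^{2-\varepsilon_G})$ for some
$\varepsilon_G\in(0,2]$.
\item[(iii)] $r$ is even and bounded below, and
$\|\nabla^2r\|_{\mathrm{op}}\le L_r$.
\end{itemize}
\end{assumption}

\begin{assumption}[The oracle and the initial law]\label{ass:oracle}
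For some $q>2$, $M_q(\mu_0)<\infty$. For every $x_{1:m}$,
\[
\E\,\widehat{\nabla_1G}(x_{1:m};U)=\nabla_1G(x_{1:m}),\qquad
\E\big|\widehat{\nabla_1G}(x_{1:m};U)-\nabla_1G(x_{1:m})\big|^2
\le\sigma_G^2\Big(1+\sum_j|x_j|^2\Big).
\]
\end{assumption}

These are the hypotheses of \eqref{eq:old1}, less some growth conditions which
follow from the Hessian bounds. In particular, $\nabla V$, $\nabla G$, and
$\nabla r$ are Lipschitz and grow at most linearly. The constants $\alpha$ and
$\delta$ are
\begin{equation}\label{eq:alpha}
\alpha=\lambda\kappa-mL_G-\eta L_r,\qquad
\delta=\alpha-m\sqrt{m-1}\,L_G-\eta L_r\le\alpha .
\end{equation}
Unless stated otherwise, $\alpha$ may have either sign.

\subsection{The Drift}\label{sec:drift}

\begin{lemma}[Lipschitz continuity and monotonicity]\label{lem:drift}
There is $L<\infty$ such that
\begin{equation}\label{eq:lip}
|b(x,\mu)-b(y,\nu)|\le L\big(|x-y|+\W(\mu,\nu)\big).
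\end{equation}
If $X$ and $Y$ are random vectors on any probability space, with laws
$\mu,\nu\in\mathcal P_2$, then
\begin{equation}\label{eq:mono}
\E\big[(X-Y)\cdot(b(X,\mu)-b(Y,\nu))\big]\le-\alpha\,\E|X-Y|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:b} is Lipschitz in $x_{1:m}$. Integrating against
$m-1$ independent optimal couplings of $\mu$ and $\nu$ gives \eqref{eq:lip}.

For \eqref{eq:mono}, let $(X_j,Y_j)_{j\le m}$ be independent copies of $(X,Y)$,
and set $D_j=X_j-Y_j$. We treat the three terms of \eqref{eq:b} in turn. By the
symmetry of $G$,
\[
m\,\E\big[D_1\cdot(\nabla_1G(X_{1:m})-\nabla_1G(Y_{1:m}))\big]
=\E\big[D_{1:m}\cdot(\nabla G(X_{1:m})-\nabla G(Y_{1:m}))\big]
\le mL_G\,\E|D_1|^2 .
\]
Since $\nabla r$ is odd, $S=\nabla r(X_1-X_2)-\nabla r(Y_1-Y_2)$ changes sign
when the indices are swapped. Hence
\[
-\eta\,\E[D_1\cdot S]=-\tfrac\eta2\,\E[(D_1-D_2)\cdot S]
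\le\tfrac\eta2L_r\,\E|D_1-D_2|^2\le\eta L_r\,\E|D_1|^2 ,
\]
where the last step uses that $D_1$ and $D_2$ are i.i.d. The term
$-\lambda\nabla V$ contributes at most $-\lambda\kappa\,\E|D_1|^2$.
\end{proof}

\subsection{The One-Step Estimate}\label{sec:step}
Take independent Brownian motions $w^1,\dots,w^N$, independent of the initial
values, indices, and seeds. Realise the Gaussians in \eqref{eq:alg} as
$Z_{n+1}^i=(w_{t_{n+1}}^i-w_{t_n}^i)/\sqrt h$. Let $Y^i$ solve \eqref{eq:mv} with
noise $w^i$ and $Y_0^i=X_0^i$. The coordinates of $Y_t=(Y_t^i)_{i\le N}$ are then
i.i.d.\ with law $\mu_t$. Set
\[
\Delta_n=X_n-Y_{t_n},\qquad u_n=\|\Delta_n\|^2,\qquad\text{so that }u_0=0 .
\]

\begin{proposition}[One-step estimate]\label{prop:step}
Let $a<2\alpha$ and $M<\infty$. There is $A>0$, depending only on $a$, $M$, $q$,
$\sigma_G$, and the model, such that whenever
$\sup_{t\le t_{n+1}}M_q(\mu_t)\le M$,
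\begin{equation}\label{eq:step}
u_{n+1}\le(1-ah+Ah^2)\,u_n+Ah\,(\beta+h).
\end{equation}
\end{proposition}

\begin{proof}
Constants $C$ have the same dependence as $A$. Put
$v_s=(b(Y_s^i,\mu_s))_{i\le N}$ and
$\bar v=\frac1h\int_{t_n}^{t_{n+1}}v_s\,\dd s$, so that
$\Delta_{n+1}=\Delta_n+h(g_n-\bar v)$. The indices and seeds of step $n$ are
independent of $(X_n,Y_{t_n})$. Comparing \eqref{eq:g} with \eqref{eq:b}
therefore gives $\E[g_n\mid X_n,Y_{t_n}]=B(X_n)$, and so
\begin{equation}\label{eq:expand}
u_{n+1}=u_n+2h\langle\Delta_n,B(X_n)-B(Y_{t_n})\rangle
+2h\langle\Delta_n,B(Y_{t_n})-\bar v\rangle+h^2\|g_n-\bar v\|^2 .
\end{equation}
We bound the last three terms.

For each realisation, apply \eqref{eq:mono} to the maps $i\mapsto X_n^i$ and
$i\mapsto Y_{t_n}^i$ on the uniform space $\{1,\dots,N\}$. Their laws are
$\mu[X_n]$ and $\mu[Y_{t_n}]$. Taking expectations, the first term is at most
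$-2\alpha hu_n$.

Next, let $s\in[t_n,t_{n+1}]$. The moment bound and \eqref{eq:lip} give
$\|Y_s\|+\|v_s\|\le C$. With \eqref{eq:mv}, this yields
\[
\W^2(\mu_s,\mu_{t_n})\le\|Y_s-Y_{t_n}\|^2\le C\min\{h^2+h,1\}\le 2Ch .
\]
By \eqref{eq:lip} and (F2),
\begin{equation}\label{eq:consistent}
\|B(Y_{t_n})-v_s\|^2
\le3L^2\Big(\|Y_{t_n}-Y_s\|^2+\E\,\W^2(\mu[Y_{t_n}],\mu_{t_n})
+\W^2(\mu_{t_n},\mu_s)\Big)\le C(\beta+h).
\end{equation}
The same bound holds with the average $\bar v$ in place of $v_s$. By Young's
inequality, the second term is at most $(2\alpha-a)hu_n+Ch(\beta+h)$.

Finally, consider any one summand in \eqref{eq:g}. By linear growth,
Assumption~\ref{ass:oracle}, and the uniformity of the indices, its second moment
given $X_n$ is at most $C(1+|X_n^i|^2+\frac1N\sum_j|X_n^j|^2)$. Averaging does
not increase this bound, so for all $K$ and $K_{\mathrm{rep}}$,
\[
\|g_n\|^2\le C(1+\|X_n\|^2)\le C(1+2\|Y_{t_n}\|^2+2u_n).
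\]
This shows inductively that every term in \eqref{eq:expand} is finite, and that
the third is at most $Ch^2(1+u_n)$. Adding the three bounds gives
\eqref{eq:step}.
\end{proof}

\subsection{The Minimiser: Existence, Stationarity, Uniqueness}\label{sec:eq}

\begin{proposition}[Convergence to the optimal design law]\label{prop:eq}
Suppose that $\alpha>0$. Then $\mathcal F$ has a unique minimiser $\mu^\star$ on
$\mathcal P_2$. It has moments of all orders, it is stationary for \eqref{eq:mv},
and
\begin{equation}\label{eq:contract}
\W(\mu_t,\mu^\star)\le e^{-\alpha t}\,\W(\mu_0,\mu^\star),\qquad t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Existence.} Let $\tilde\rho$ be the probability measure proportional to
$e^{\kappa|x|^2/4}\rho$. On $\mathcal P_2$,
\[
\mathcal F(\mu)=\int\Big(H+\frac{\lambda\kappa}{4m}\sum_j|x_j|^2\Big)
\dd\mu^{\otimes m}+\lambda\KL(\mu\|\tilde\rho)+\text{const}.
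\]
The integrand is continuous. Since $G$ is subquadratic and $r$ is bounded below,
it is at least $c\sum_j|x_j|^2-C$ for some $c>0$. Both terms are thus weakly
lower semicontinuous. As $\mathcal F(\rho)<\infty$, a minimising sequence has
bounded second moments, and hence a weak limit point in $\mathcal P_2$. This
limit is a minimiser.

\emph{Stationarity.} Let $\mu^\star$ be any minimiser, and define
\[
\varphi(x)=-m\int G(x,x_{2:m})\,(\mu^\star)^{\otimes(m-1)}(\dd x_{2:m})
+\eta\int r(x-y)\,\mu^\star(\dd y),\qquad \psi=\varphi+\lambda V .
\]
The Hessian bounds allow us to differentiate twice under the integrals, giving
\begin{equation}\label{eq:psi}
-\nabla\psi=b(\cdot,\mu^\star),\qquad \alpha I\preceq\nabla^2\psi\preceq LI .
\end{equation}
Hence $\pi\propto e^{-\psi/\lambda}\propto e^{-\varphi/\lambda}\rho$ is a
probability measure with moments of all orders. Since $\varphi$ grows at most
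quadratically,
\begin{equation}\label{eq:gibbs}
\int\varphi\,\dd\nu+\lambda\KL(\nu\|\rho)=\lambda\KL(\nu\|\pi)+\text{const},
\qquad\nu\in\mathcal P_2 .
\end{equation}
In particular, $\KL(\mu^\star\|\pi)<\infty$. Put $\nu_s=(1-s)\mu^\star+s\pi$. The
function $s\mapsto\int H\,\dd\nu_s^{\otimes m}$ is a polynomial. By the
symmetries of $G$ and $r$, its linear term is
$s\int\varphi\,\dd(\pi-\mu^\star)=\int\varphi\,\dd(\nu_s-\mu^\star)$. Using
\eqref{eq:gibbs}, and then the convexity of $\KL(\cdot\|\pi)$,
\[
0\le\mathcal F(\nu_s)-\mathcal F(\mu^\star)
=\lambda\KL(\nu_s\|\pi)-\lambda\KL(\mu^\star\|\pi)+O(s^2)
\le-\lambda s\,\KL(\mu^\star\|\pi)+O(s^2).
\]
Letting $s\downarrow0$ gives $\mu^\star=\pi$. By \eqref{eq:psi} and (F3), the
diffusion with drift $b(\cdot,\mu^\star)$ started from $\mu^\star$ keeps this law
at all times. It is therefore a stationary solution $Y^\star$ of \eqref{eq:mv}.

\emph{Contraction and uniqueness.} Let $Y$ be a solution of \eqref{eq:mv} driven
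by the same Brownian motion as $Y^\star$, with $(Y_0,Y_0^\star)$ optimally
coupled. The noise cancels, and \eqref{eq:mono} gives
$\frac{\dd}{\dd t}\E|Y_t-Y_t^\star|^2\le-2\alpha\,\E|Y_t-Y_t^\star|^2$. This
proves \eqref{eq:contract}. Any other minimiser is also stationary, so it equals
$\mu^\star$ by \eqref{eq:contract}.
\end{proof}

\subsection{End-to-End Error Bounds}

\begin{theorem}[End-to-end bound]\label{thm:main}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:oracle} hold, and let
$0<T<\infty$. There is $C_T<\infty$, independent of $N$, $h$, $K$, and
$K_{\mathrm{rep}}$, such that for all $t_n\le T$,
\begin{equation}\label{eq:main1}
\E\,\W^2(\widehat\mu_n,\mu_{t_n})\le C_T\big(\beta_{d,q}(N)+h\big).
\end{equation}
If $\alpha>0$, then also
\begin{equation}\label{eq:main2}
\E\,\W^2(\widehat\mu_n,\mu^\star)\le2C_T\big(\beta_{d,q}(N)+h\big)
+2e^{-2\alpha t_n}\,\W^2(\mu_0,\mu^\star).
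\end{equation}
Since $\alpha\ge\delta$, these bounds imply \eqref{eq:old1} and \eqref{eq:old2}.
\end{theorem}

\begin{proof}
By (F1) and \eqref{eq:lip}, $|b(x,\mu_t)|\le C(1+|x|)$ on $[0,T]$. Gr\"onwall's
inequality, applied pathwise, gives
$|Y_t^1|\le C'(1+|Y_0^1|+\sup_{s\le T}|w_s^1|)$ there. Hence
$M=\sup_{t\le T}M_q(\mu_t)$ is finite, and by (F2),
\begin{equation}\label{eq:triangle}
\E\,\W^2(\widehat\mu_n,\mu_{t_n})
\le2u_n+2\,\E\,\W^2(\mu[Y_{t_n}],\mu_{t_n})\le2u_n+2c_{d,q}M^{2/q}\beta .
\end{equation}
If $h>T$, then $n=0$ and $u_n=0$. Otherwise, fix any $a<2\alpha$. The coefficient
of $u_n$ in \eqref{eq:step} is at most $e^{(|a|+AT)h}$, so iterating gives
$u_n\le ATe^{(|a|+AT)T}(\beta+h)$. This proves \eqref{eq:main1}. The bound
\eqref{eq:main2} follows from \eqref{eq:main1}, \eqref{eq:contract}, and the
triangle inequality.
\end{proof}

\subsection{Extensions}
The remaining results are not needed for Theorem~\ref{thm:main}.

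\begin{corollary}[Uniform-in-time bounds]\label{cor:uniform}
Suppose that $\alpha>0$. There are $h_0>0$ and $C_\infty<\infty$, independent of
$N$, $K$, and $K_{\mathrm{rep}}$, such that \eqref{eq:main1} and \eqref{eq:main2}
hold with $C_\infty$ in place of $C_T$ for all $h\le h_0$ and all $n\ge0$.
\end{corollary}

\begin{proof}
Take $Y$ and $Y^\star$ as at the end of the proof of Proposition~\ref{prop:eq}.
Put $D_t=Y_t-Y_t^\star$ and $\omega=\W(\mu_0,\mu^\star)$. By \eqref{eq:lip} and
\eqref{eq:contract}, $|b(\cdot,\mu_t)-b(\cdot,\mu^\star)|\le L\omega$. With
\eqref{eq:psi}, this gives the pathwise bound
\[
\tfrac{\dd}{\dd t}|D_t|^2\le-2\alpha|D_t|^2+2L\omega|D_t|
\le-\alpha|D_t|^2+L^2\omega^2/\alpha .
\]
Thus $|Y_t|\le|Y_t^\star|+|D_0|+L\omega/\alpha$, and so
$M=\sup_{t\ge0}M_q(\mu_t)<\infty$. Apply Proposition~\ref{prop:step} with this
$M$ and $a=\alpha$. For $h\le h_0=\min\{\alpha/(2A),1/\alpha\}$, it gives
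$u_{n+1}\le(1-\alpha h/2)u_n+Ah(\beta+h)$. By induction,
$u_n\le2A(\beta+h)/\alpha$ for all $n$. We conclude by \eqref{eq:triangle} and
\eqref{eq:contract}.
\end{proof}

\begin{remark}[The original stationary-accuracy theorem]
Let $\xi$ solve $\dd\xi_t=B(\xi_t)\,\dd t+\sqrt{2\lambda}\,\dd w_t$ in $(\R^d)^N$,
with $\xi_0=X_0$. In place of a step-size restriction, the stationary-accuracy
theorem of \citet{sharrock2026} assumes two estimates which together give
$\sup_n\E\,\W^2(\widehat\mu_n,\mu[\xi_{t_n}])\le Ch$. Under that hypothesis,
Corollary~\ref{cor:uniform} holds without the condition $h\le h_0$. Indeed, with
the $N$ copies $Y$ of Appendix~\ref{sec:step}, Lemma~\ref{lem:drift} and (F2)
give
\[
\tfrac{\dd}{\dd t}\|\xi_t-Y_t\|^2
\le-2\alpha\|\xi_t-Y_t\|^2+2\|\xi_t-Y_t\|\,\|B(Y_t)-v_t\|
\le-\alpha\|\xi_t-Y_t\|^2+C\beta .
\]
Hence $\sup_t\E\,\W^2(\mu[\xi_t],\mu_t)\le C'\beta$, and the triangle inequality
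and \eqref{eq:contract} give the claim. That theorem is therefore also recovered
in full.
\end{remark}

\begin{corollary}[Biased oracles]\label{cor:bias}
In Assumption~\ref{ass:oracle}, replace unbiasedness by
\[
\big|\E\,\widehat{\nabla_1G}(x_{1:m};U)-\nabla_1G(x_{1:m})\big|\le\varepsilon
\qquad\text{for all }x_{1:m}.
\]
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} give
\eqref{eq:main1} and \eqref{eq:main2} with $\beta+h+\varepsilon^2$ in place of
$\beta+h$, and with constants independent of $\varepsilon$.
\end{corollary}

\begin{proof}
Now $\E[g_n\mid X_n,Y_{t_n}]=B(X_n)+e_n$, where $\|e_n\|\le m\varepsilon$. In
\eqref{eq:expand}, the vector $B(Y_{t_n})-\bar v$ becomes
$B(Y_{t_n})-\bar v+e_n$. By \eqref{eq:consistent}, its squared norm is at most
$C(\beta+h+\varepsilon^2)$. Unbiasedness is used nowhere else.
\end{proof}

\end{document}
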